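\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\FDS}{\mathfrak F_{\mathrm{DS}}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\pow}{\mathrm{Pow}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{procedure}{Procedure}
\newtheorem{model}{Model}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{How far must a hierarchical testing procedure look ahead? Signal thresholds for sequential FDR control on regular trees with independent $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
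Many procedures that control the false discovery rate (FDR) on a hierarchy are sequential: a hypothesis is examined only after its parent is rejected. We ask how much power this costs. Requiring the reported set to be closed under ancestors costs nothing when the false null hypotheses have the same property. The order of testing, in contrast, has a cost that no procedure avoids. We consider complete $b$-ary trees with independent Gaussian statistics and common signal strength $\mu$, and all sequential procedures that may backtrack and may look $L$ generations ahead, for instance by smoothing. If the signals form a uniformly random rooted set of size $s$ in a tree of depth at least $s$, every such procedure with FDR at most $q$ makes $O(e^{(L+1)(\mu+2)^2}\log s)$ true discoveries, outside an event of probability $3q+1/s$. For small $q$ and large $\mu$ and $s$, the boundary for high power is $(L+1)\mu^2\sim\log s$, and a procedure with finite-sample FDR control attains it. Without the sequential constraint, a signal strength that does not depend on $s$ suffices. If instead each tree contains one long random path of signals from a root to a leaf, the threshold is $\mu^2=2\log b$ for unrestricted procedures, while sequential procedures with any fixed $L$ need $\mu^2\ge4\log b$. A backtracking procedure with finite-sample FDR control attains the latter bound up to an additive constant.
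\end{abstract}

\section{Introduction}

In gene expression, microbiome and genetic interaction studies, the hypotheses are often the nodes of a tree or a directed acyclic graph (DAG), with general statements near the roots and specific ones near the leaves. In many such studies the truth obeys the strong heredity principle.

\begin{assumption}\label{as:her}
Every ancestor of a false null hypothesis is a false null hypothesis.
\end{assumption}

Call a set of nodes \emph{rooted} if it contains all the ancestors of each of its nodes. Two kinds of procedures return a rooted set with control of the false discovery rate (FDR). The \emph{sequential} procedures of \citet{Y08}, \citet{LG16} and \citet{DAGGER} move down from the roots, and need the $p$-value of a node only once its parents are rejected. They therefore allow experiments to be run on demand. The procedures of the second kind need all the $p$-values in advance. They include the method of \citet{STAR} and two filtered versions of the Benjamini--Hochberg procedure \citep[BH,][]{BH95}: Focused BH \citep[FBH,][]{KSB} and Weighted Focused BH \citep[WFBH,][]{BN}.

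\citet{BN} point out that weak signals near the roots can stop a sequential method early. In their simulations with such signals, WFBH is much more powerful than the sequential methods. The gap narrows when each $p$-value is \emph{smoothed}, that is, combined with the $p$-values of its descendants \citep{Loper}. However, smoothing over all descendants again requires all the data in advance. These findings raise two questions. Is the loss of power a defect of the existing sequential methods, or of every possible one? If it is unavoidable, over how many generations must one smooth to remove it?

In this paper we answer both questions in two models with independent $p$-values on complete $b$-ary trees. Our lower bounds apply to every sequential procedure that sees $L$ generations below the nodes it can currently reject. The procedure may know the model, return to nodes it has passed over, and reject nodes with large $p$-values just to see what lies below them. For Gaussian statistics with non-null mean $\mu$, the results are as follows.

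When the $s$ false null hypotheses form a uniformly random rooted set in a tree of depth at least $s$, the boundary for high power at a small FDR level is
\[
(L+1)\mu^2\sim\log s
\]
for large $\mu$ and $s$ (Theorem~\ref{th:tree}). The gap to non-sequential testing is exponential. For fixed $L$ and any fixed $\mu$, a sequential procedure finds only $O(\log s)$ signals, except on an event whose probability is of the order of the FDR level. If $\mu$ is a large enough constant, a non-sequential procedure finds almost all $s$ of them.

When the false null hypotheses form one long random root-to-leaf path in each tree, backtracking makes a constant signal strength sufficient even for $L=0$. A price remains: the required value of $\mu^2$, and hence the required sample size, is at least doubled, from $2\log b$ to $4\log b$ (Theorem~\ref{th:path}). This is the gap between capacity and cutoff rate that is known from the sequential decoding of tree codes.

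Section~\ref{sec:seq} defines the class of procedures. It shows that a rooted \emph{output} can be had at no cost on any DAG satisfying Assumption~\ref{as:her}, so the losses above are due to the order of testing alone. It also presents the two procedures that attain our bounds. Section~\ref{sec:pow} gives the power results and compares them to earlier work, and Section~\ref{sec:disc} concludes. The proofs are in the appendices.

\section{Sequential procedures with look-ahead}\label{sec:seq}

\subsection{Preliminaries}

Each node $v$ carries a null hypothesis and a $p$-value $p_v$. Let $\cS$ be the set of false null hypotheses, which we call \emph{signals}, and let $s=|\cS|$. For a rejection set $\cR$, put $T=|\cR\cap\cS|$, $V=|\cR\setminus\cS|$, and
\[
\fdp=\frac{V}{\max(|\cR|,1)},\qquad \fdr=\E[\fdp],\qquad \pow=\frac{\E[T]}{s}.
\]
The target FDR level is $q\in(0,1)$. Rejecting everything with probability $q$, and nothing otherwise, gives $\fdr\le q$ and $\pow=q$. Thus a power of order $q$ is trivial.

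A tree may have several roots, which have depth 1. Fix $b\ge2$. A tree is \emph{$b$-bounded} if it has at most $b$ roots and each node has at most $b$ children. The complete tree $\mathbb T(b,D)$ has $b$ roots and depth $D$, and each node of depth less than $D$ has $b$ children. Paths always run downward. It is convenient to regard the roots as the children of a dummy signal at depth 0.

\begin{assumption}\label{as:ind}
The $p$-values of the true null hypotheses satisfy $\P[p_v\le t]\le t$ for all $t\in[0,1]$. They are mutually independent, and are independent of the vector of the remaining $p$-values.
\end{assumption}

\begin{definition}\label{def:seq}
A node of a tree is \emph{testable} if it is not rejected, and it is a root or its parent is rejected. A procedure is \emph{sequential with look-ahead $L$} if at each step it either stops or irrevocably rejects a testable node. Its choice may be randomized, and may depend on the data only through the $p$-values of the rejected nodes, of the testable nodes, and of the nodes at most $L$ generations below a testable node.
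\end{definition}

The methods of \citet{Y08}, \citet{LG16} and \citet{DAGGER} have look-ahead 0. When they are applied to $p$-values smoothed over $L$ generations, with any combining function, they have look-ahead $L$. On a tree of depth $D$, every procedure with rooted output has look-ahead $D-1$.

\subsection{A rooted rejection set can be obtained at no cost}

FBH and WFBH obtain a rooted set through the filter $\FDS$, which deletes every rejected node that has an unrejected ancestor. One can move such nodes instead of deleting them. Given a set $\cR$ in a DAG, repeat the following exchange for as long as possible: choose a node in the set that has a parent outside the set, and replace the node by that parent. We call the result a \emph{lift} of $\cR$.

\begin{proposition}\label{pr:lift}
On any DAG satisfying Assumption~\ref{as:her}, every lift of $\cR$ is rooted, has size $|\cR|$, contains $\FDS(\cR)$, and contains at least as many signals as $\cR$. In particular, for any weights, a lift of the rejection set of weighted BH contains the rejection set of WFBH with the same weights and the filter $\FDS$, and its FDP is at most that of weighted BH.
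\end{proposition}

Proposition~\ref{pr:lift} needs no distributional assumption. Weighted BH is WFBH with the trivial filter, so it is covered by Theorems 1 and 2 of \citet{BN}. Under Assumption~\ref{as:her}, its lift therefore has the guarantees that these theorems give to WFBH with $\FDS$, and makes all of the latter's discoveries.

\subsection{Two sequential procedures}

The first procedure crosses weak nodes by looking past them.

\begin{procedure}[Look-ahead]\label{proc:look}
Given a $b$-bounded tree, the level $q$, an integer $L\ge0$ and $\beta\in(0,1)$:
\begin{enumerate}
\item Set $\lambda_1=\{q/(8eb)\}^{2/(q\beta)}$. Call a path \emph{dense} if at least a fraction $\beta$ of its $p$-values are at most $\lambda_1$.
\item As long as some testable node is the first node of a dense path with at most $L+1$ nodes, reject such a testable node.
\end{enumerate}
\end{procedure}

The second procedure has look-ahead 0. It sets aside half of the FDR level for rejections that are made without evidence, in order to search for a lost trail of signals. Let $f$ be a nonincreasing probability density on $[0,1]$, a working model for the $p$-value of a signal. Define the score
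\begin{equation}\label{eq:score}
\Lambda(v)=\prod_{u}\frac{f(p_u)}{b},
\end{equation}
where the product is over $v$ and its ancestors.

\begin{procedure}[Backtracking]\label{proc:back}
Given $k$ disjoint $b$-bounded trees, the level $q$ and the density $f$:
\begin{enumerate}
\item Let $\theta\in(0,1/3)$ solve $3\theta\{1-\log(3\theta)\}=q/2$, and set $\lambda_2=\theta/b$. If fewer than $k/2$ roots in total have $p_v\le\lambda_2$, stop.
\item In each tree separately, repeat the following as long as there is a testable node.
\begin{enumerate}
\item If some testable node has $p_v\le\lambda_2$, reject it. Call this rejection \emph{regular}.
\item Otherwise, take a testable node with the largest score. Reject it if, after doing so, the number of non-regular rejections in the tree is at most $q/2$ times the number of regular ones. If this fails, stop testing in this tree.
\end{enumerate}
\end{enumerate}
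\end{procedure}

\subsection{FDR control results}

\begin{theorem}\label{th:fdr}
Suppose that Assumption~\ref{as:ind} holds. The $p$-values of the signals may have any joint distribution.
\begin{itemize}
\item[(i)] If Assumption~\ref{as:her} holds, Procedure~\ref{proc:look} has $\fdr\le q$ for all $L$ and $\beta$.
\item[(ii)] Procedure~\ref{proc:back} has $\fdr\le q$ for every choice of $f$.
\end{itemize}
\end{theorem}

Proposition~\ref{pr:lift} and Theorem~\ref{th:fdr} are proved in Appendix~\ref{app:A}.

\section{The power of sequential procedures}\label{sec:pow}

In the two models below $\cS$ is random, and probabilities and expectations include its randomness. The lower bounds assume FDR control only within the model. They therefore apply in particular to procedures that control the FDR for every configuration.

\subsection{A random rooted set of signals}

The first model gives equal weight to all configurations of size $s$ that Assumption~\ref{as:her} allows.

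\begin{model}\label{mod:tree}
Let $2\le s\le D$ and $\mu>0$. The set $\cS$ is uniform among the rooted subsets of $\mathbb T(b,D)$ of size $s$. Given $\cS$, we have $p_v=1-\Phi(X_v)$ with independent $X_v\sim N(\mu\ind\{v\in\cS\},1)$.
\end{model}

\begin{theorem}\label{th:tree}
Consider Model~\ref{mod:tree}.
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that every sequential procedure with look-ahead $L$ and $\fdr\le q$ satisfies
\[
\P\left[T>C\,e^{(L+1)(\mu+2)^2}\log s\right]\le3q+\frac1s .
\]
\item[(ii)] For each $\varepsilon\in(0,1)$ there are $\mu_0=\mu_0(b,q,\varepsilon)$ and $s_0=s_0(\varepsilon)$ with the following property. If $\mu\ge\mu_0$, $s\ge s_0$ and $(L+1)\mu^2\ge(1+\varepsilon)\log s$, then Procedure~\ref{proc:look} with $\beta=\varepsilon/8$ has $\pow\ge1-\varepsilon$. If $L\ge D-1$, the condition $\mu\ge\mu_0$ alone suffices.
\end{itemize}
\end{theorem}

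The proof is in Appendix~\ref{app:B}. To see that the two items match, suppose that $(L+1)\mu^2\le(1-\varepsilon)\log s$ and that $\mu$ exceeds a constant depending on $\varepsilon$. Then the bound on $T$ in item (i) is at most $Cs^{1-\varepsilon/2}\log s$, so $\pow\le3q+o(1)$ as $s\to\infty$. Hence, for $q<1/3$ and strong signals, the number $L+1$ of generations that must enter a smoothed $p$-value for high power is $(\log s)/\mu^2$ to first order. In particular, no fixed number of generations is enough at a fixed signal strength.

Informally, a typical signal has about $\sqrt s$ ancestors, and a run of $L+1$ of them looks like noise with probability about $e^{-(L+1)\mu^2/2}$. Such a run cannot be told apart from the many places where the signals really end, and searching below all these places would produce too many false discoveries.

\subsection{Signals that extend to the leaves}

In the simulations of \citet{BN}, an internal node is a signal only if one of its children is. A trail of signals then cannot end before a leaf, so an apparent dead end calls for a search. We study a sparse version of this setting.

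\begin{model}\label{mod:path}
There are $k$ disjoint copies of $\mathbb T(b,D)$. In each copy one leaf is chosen uniformly, independently across the copies. The signals are the chosen leaves and their ancestors, so $s=kD$. Given $\cS$, the $p$-values are independent. They are uniform outside $\cS$, and have a nonincreasing density $f$ on $\cS$.
\end{model}

The relevant features of $f$ are its Kullback--Leibler divergence from the uniform density and its scaled Hellinger affinity to that density:
\[
\mathcal K=\int_0^1f\log f,\qquad \rho=\sqrt b\int_0^1\sqrt f .
\]

\begin{theorem}\label{th:path}
Consider Model~\ref{mod:path} with $b$, $f$ and $q$ fixed. Limits are taken as $D\to\infty$, and $k\ge1$ may depend on $D$ arbitrarily.
\begin{itemize}
\item[(i)] If $\mathcal K>\log b$, there is a procedure with rooted output that has $\fdr\le q$ whenever Assumptions~\ref{as:her} and~\ref{as:ind} hold, and has $\pow\to1$. If $\mathcal K<\log b$, all procedures with $\fdr\le q$ have $\limsup\pow\le q$.
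\item[(ii)] If $\rho>1$ and $L$ is fixed, all sequential procedures with look-ahead $L$ and $\fdr\le q$ have $\limsup\pow\le q$.
\item[(iii)] If $\rho<1$, there is a sequential procedure with look-ahead 0 that has $\pow\to1$ and, within the model, $\limsup\fdr\le\rho^2/\{\rho^2+(1-\rho)^2\}<1$.
\item[(iv)] For all $k$ and $D$, Procedure~\ref{proc:back} run with the true $f$ has $\pow\ge1-C(q)\rho^2$, where $C(q)$ depends only on $q$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:C}. Item (ii) holds for every $q<1$, and item (iii) shows that such a statement fails as soon as $\rho<1$. For Gaussian statistics, $\mathcal K=\mu^2/2$ and $\rho^2=be^{-\mu^2/4}$. The threshold for unrestricted procedures is thus $\mu^2=2\log b$. Sequential procedures have trivial power when $\mu^2<4\log b$, and Procedure~\ref{proc:back} has power at least $1-\varepsilon$ when $\mu^2\ge4\log b+4\log\{C(q)/\varepsilon\}$. The ratio of the required values of $\mu^2$ is therefore at least 2 for every $b$, and tends to 2 as $b\to\infty$.

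\subsection{Comparison to existing methods and results}

\citet{KSB}, \citet{STAR} and \citet{BN} compare particular sequential and non-sequential methods by simulation. We are not aware of a published bound on the power of the whole class in Definition~\ref{def:seq}. Sharp boundaries for unstructured multiple testing are given by \citet{ACR}. \citet{SH} study the recovery of rooted supports from adaptive measurements, in a setting where measuring a node does not require rejecting its parent.

In Model~\ref{mod:path}, backtracking achieves something that thresholding cannot. Yekutieli's procedure and FBH with $\FDS$, applied to the original $p$-values, never reject a $p$-value above $q$. They lose each path at its first such $p$-value, so their power tends to zero for every fixed Gaussian signal strength. The bound in item (iv) does not depend on $D$.

The ideas behind Theorem~\ref{th:path} come largely from information theory. The quantity $-2\log\int\sqrt f$ plays the role of the cutoff rate, above which sequential decoding needs unbounded mean effort \citep{JB}. Item (ii) uses the guessing inequality of \citet{Arikan}. The score \eqref{eq:score} is the metric of \citet{Fano}. The search rule is the stack algorithm of \citet{Zig} and \citet{Jel}, and item (iii) follows its classical analysis. What we add is the reduction of FDR-controlling procedures, which may look ahead, abandon paths and share their errors across trees, to guessing, together with a version of the search that is valid for all configurations. The threshold in item (i) is the one found by \citet{ACHZ} for detecting a path in a binary tree.

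The obstacle in Theorem~\ref{th:tree} is of a different kind, since it comes from not knowing where the signals end. Its proof treats the procedure as a policy for a branching bandit \citep{Weiss}. Bounded look-ahead and backtracking in random trees were studied, for path optimization, by \citet{KP}. Proposition~\ref{pr:lift} is an FDR counterpart of the result of \citet{SF} that coherence costs nothing under familywise error control.

\section{Discussion}\label{sec:disc}

Strong heredity is used in two ways in hierarchical testing: to restrict what is reported, and to restrict the order of testing. Under Assumption~\ref{as:her} the first use is free, in terms of FDR and average power. In our models the second is not, and smoothing over a fixed number of generations does not remove its cost. When experiments must be run sequentially, the results suggest allowing tests below unrejected nodes, or reserving a part of the FDR level for backtracking.

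The power results are limited to regular trees, independent $p$-values and a common alternative, and the separations are asymptotic in the depth. The constants in our procedures, $\lambda_1$ in particular, were chosen to keep the proofs short, and we have not evaluated the procedures numerically.

Two questions remain open. For a fixed large $\mu$, Theorem~\ref{th:tree} determines the necessary look-ahead only up to a factor that tends to 1 as $\mu$ grows. We also do not know the boundary for the least favorable rooted set. Since every signal has depth at most $s$, inequality \eqref{eq:miss} below and Theorem~\ref{th:tree}(i) place it between $(L+1)\mu^2\sim\log s$ and $(L+1)\mu^2\sim2\log s$.

\appendix
\section*{Appendices}

\section{Proofs of Proposition \ref{pr:lift} and Theorem \ref{th:fdr}}\label{app:A}

We use two standard facts. First, in an infinite tree with $j$ roots in which each node has $b$ children, the number of rooted sets of size $n$ is
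\begin{equation}\label{eq:count}
\frac{j}{j+bn}\binom{j+bn}{n}
\end{equation}
\citep[Section 7.5]{GKP}. For $j=b$ this is at most $b^n(n+1)^{n-1}/n!\le(eb)^n$. Second, if $Y_1,Y_2,\dots$ is a stationary nonnegative sequence, the maximal ergodic inequality states that
\begin{equation}\label{eq:max}
\P\left[\sup_{n\ge1}\frac{Y_1+\dots+Y_n}{n}>x\right]\le\frac{\E[Y_1]}{x},\qquad x>0 .
\end{equation}

\subsection*{Proof of Proposition \ref{pr:lift}}

Order the DAG so that parents precede their children. Each exchange lowers the sum of the positions of the nodes in the set, so the process ends, and it ends at a rooted set of size $|\cR|$. If the outgoing node is a signal, so is the incoming one, by Assumption~\ref{as:her}. The set $\FDS(\cR)$ is rooted, so by induction none of its nodes is ever exchanged.

For the last claim, let $m$ be the number of hypotheses and let $\cR_t$ be the set of nodes whose weighted $p$-value is at most $t$. The threshold $t^*$ of WFBH satisfies $mt^*\le q|\FDS(\cR_{t^*})|\le q|\cR_{t^*}|$. Hence $\cR_{t^*}$ is contained in the rejection set of weighted BH. The claim follows because $\FDS$ preserves inclusion. \hfill$\square$

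\subsection*{Proof of Theorem \ref{th:fdr}}

\paragraph{Item (i).} Call a path a \emph{bridge} if it has at most $L+1$ nodes and all its terminal segments are dense. The shortest dense initial segment of a dense path with at most $L+1$ nodes is a bridge, because removing a non-dense initial segment from a dense path leaves a dense path. Every node of a bridge starts a dense path with at most $L+1$ nodes. The output $\cR$ does not depend on the order of the rejections, so we may reject a whole bridge at a time. Thus $\cR$ is a disjoint union of bridges.

By Assumption~\ref{as:her}, the true nulls in a bridge form a terminal segment. Therefore $\cR$ contains at least $\beta V$ true nulls with $p_v\le\lambda_1$. Put $\eta=q\beta/2$. By \eqref{eq:count} and Assumption~\ref{as:ind}, the probability that for some $n$ a rooted set of size $n$ contains more than $\eta n$ such nulls is at most
\[
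\sum_{n\ge1}(eb)^n\,2^n\lambda_1^{\eta n}=\sum_{n\ge1}(q/4)^n\le q/2 .
\]
Outside this event, $\fdp\le\eta/\beta=q/2$. Hence $\fdr\le q$.

\paragraph{Item (ii).} Condition on the $p$-values of the signals. The procedure inspects disjoint batches of at most $b$ new $p$-values: first $k$ batches of roots, and then one batch after each rejection. Given the past, the number of true nulls with $p_v\le\lambda_2$ in the next batch is stochastically at most $\mathrm{Bin}(b,\lambda_2)$. On an enlarged probability space, these numbers are therefore bounded by independent $\mathrm{Bin}(b,\lambda_2)$ variables $Y_1,Y_2,\dots$, which have mean $\theta$. Let $M=\sup_n(Y_1+\dots+Y_n)/n$.

If $\cR\ne\emptyset$, then $|\cR|\ge k/2$ by Steps 1 and 2(a), so at most $3|\cR|$ batches are inspected. Hence there are at most $3M|\cR|$ false regular rejections. There are at most $q|\cR|/2$ non-regular ones. Integrating \eqref{eq:max}, as in \citet{Su}, we obtain
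\[
\fdr\le\frac q2+\E[\min(1,3M)]\le\frac q2+\int_0^1\min\left(1,\frac{3\theta}{x}\right)dx=q. \qquad\square
\]

\section{Proof of Theorem \ref{th:tree}}\label{app:B}

Write $\ell=L+1$ throughout this appendix.

\subsection*{Definitions and a lemma for the proof of item (i)}

Extend $\mathbb T(b,D)$ to infinite depth; the procedure ignores the new nodes. Let $\P^*$ be the law under which each child of a signal, including each root, is a signal independently with probability $1/b$, and children of true nulls are true nulls. The statistics are generated from $\cS$ as before. Each rooted set of size $s$ has probability $b^{-s}(1-1/b)^{b(s+1)-s}$. Since $D\ge s$, Model~\ref{mod:tree} is $\P^*$ conditioned on $|\cS|=s$. By \eqref{eq:count} and Stirling's formula,
\begin{equation}\label{eq:size}
\P^*[|\cS|=s]=\frac{\P[\mathrm{Bin}(b(s+1),1/b)=s]}{s+1}\ge c\,s^{-3/2}
\end{equation}
for an absolute constant $c>0$.

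The \emph{block} of a node $v$ consists of $v$ and the $L$ generations below it. Suppose that the parent of $v$ is a signal. Let $\xi=\ind\{v\in\cS\}$, let $\mathbf X$ be the vector of statistics in the block, and let $N$ be $b$ times the number of signals in the last generation of the block. Under $\P^*$, the law of $(\xi,\mathbf X,N)$ does not depend on $v$. Set
\[
\delta=e^{-L}\,\Phi(-1-\mu\sqrt\ell),\qquad\gamma=\frac{\delta}{40\ell},\qquad\omega=\gamma\delta,
\]
\[
G=1+\frac\gamma b,\qquad z=1+0.9\,\omega,\qquad y=1-\frac{4\omega}{3}.
\]
Note that $\omega\le\gamma\le1/40$. The offspring generating function $h$ satisfies $h(1+x)=(1+x/b)^b\le1+x/(1-x)$ for $0\le x<1$. Iterating this inequality gives
\begin{equation}\label{eq:pgf}
h^{\circ j}(1+\gamma)\le1+\frac{\gamma}{1-j\gamma}\le1+\gamma+\frac{\omega}{20},\qquad1\le j\le\ell .
\end{equation}

\begin{lemma}\label{lem:psi}
Let $W=z^{\xi}y^{1-\xi}G^N$ and $\psi(\mathbf X)=\max\{1,\E^*[W\mid\mathbf X]\}$. Then $\E^*[\psi(\mathbf X)]\le G$.
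\end{lemma}

\paragraph{Proof.} Let $\varphi=\ind\{\E^*[W\mid\mathbf X]>1\}$, so that $\E^*[\psi]=1+\E^*[\varphi(W-1)]$. We view $\varphi$ as a test of the hypothesis that the whole block is null, and denote its size by $\alpha$. Since $G^b=h(1+\gamma)$, we have $\E^*[G^N\mid\xi=1]=h^{\circ\ell}(1+\gamma)$. By \eqref{eq:pgf},
\[
\E^*[\xi(zG^N-1)]\le\frac{z(1+\gamma+\omega/20)-1}{b}\le\frac{\gamma+\omega}{b}.
\]
If $\xi=0$, then $N=0$. Hence $W-1=\xi(zG^N-1)-(1-\xi)(1-y)$ and $\xi(zG^N-1)\ge\gamma N/b$. It follows that
\begin{equation}\label{eq:two}
b\,\E^*[\varphi(W-1)]\le\gamma+\omega-\gamma\,\E^*[(1-\varphi)N]-\tfrac43(b-1)\omega\alpha .
\end{equation}
It suffices to show that one of the two subtracted terms is at least $\omega$. If $\alpha\ge3/4$, the last one is.

Suppose that $\alpha<3/4$. A signal has exactly one signal child with probability $(1-1/b)^{b-1}\ge1/e$. So with probability at least $e^{-L}/b$, the signals in the block form a single path with $\ell$ nodes, and then $N=b$. Given any such path, the mean vector of $\mathbf X$ has norm $\mu\sqrt\ell$. By the Neyman--Pearson lemma, $\varphi=0$ then has probability at least
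\[
\Phi\big(\Phi^{-1}(1/4)-\mu\sqrt\ell\big)\ge\Phi(-1-\mu\sqrt\ell).
\]
Therefore $\E^*[(1-\varphi)N]\ge\delta$, and the first subtracted term in \eqref{eq:two} is at least $\omega$. \hfill$\square$

\subsection*{Proof of item (i)}

Fix $r\in\{1,\dots,\ell\}$, and call the nodes of depths $r,r+\ell,r+2\ell,\dots$ \emph{heads}. Their blocks partition the nodes of depth at least $r$. We give the procedure the following information.
\begin{itemize}
\item At the start, we reveal the status (signal or null) and the statistic of each node of depth less than $r$, and the statistics in the blocks of the heads of depth $r$.
\item When a head is rejected, we reveal the statuses in its block, and the statistics in the blocks of the heads $\ell$ generations below it.
\end{itemize}
This includes everything that the procedure may use. Indeed, if a testable node is a head, the nodes visible from it form its block. If it is not a head, the nodes visible from it lie in the current block (or above depth $r$) or in the next blocks, and the head of the current block, if there is one, has been rejected.

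Call a head \emph{pending} if its parent is a signal, its block statistics are revealed, and it is not rejected. The revealed information determines which heads are pending. The choices of the procedure depend only on this information and on independent randomization. By the branching property, given this information the subtrees of the pending heads are independent under $\P^*$, and each has its prior law conditioned on its own block statistics $\mathbf X_v$.

Let $T_r$ and $V_r$ count the rejected heads that are signals and true nulls, respectively, and consider the process
\[
\Psi=z^{T_r}y^{V_r}\prod_{v\text{ pending}}\psi(\mathbf X_v).
\]
Rejecting a node that is not a head leaves $\Psi$ unchanged. A head whose parent is a true null is itself a true null, and rejecting it multiplies $\Psi$ by $y<1$. Rejecting a pending head $v$ removes the factor $\psi(\mathbf X_v)$, adds the factor $z^\xi y^{1-\xi}$, and creates $N$ pending heads with fresh independent blocks. By Lemma~\ref{lem:psi}, the conditional mean of the resulting multiplier is at most $\E^*[W\mid\mathbf X_v]/\psi(\mathbf X_v)\le1$. Thus $\Psi$ is a supermartingale, indexed by the finitely many steps of the procedure. By Lemma~\ref{lem:psi} and \eqref{eq:pgf}, its initial mean is at most $h^{\circ r}(1+\gamma)\le2$.

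Since $\omega\le1/40$, we have $\log z\ge0.88\,\omega$ and $-\log y\le1.39\,\omega$, so $y\ge z^{-1.6}$. Also $\psi\ge1$. When the procedure stops, we therefore have $\E^*[z^{T_r-1.6V_r}]\le2$. Now $T=\sum_rT_r$ and $V=\sum_rV_r$. By Markov's inequality, a union bound over $r$ and \eqref{eq:size}, in Model~\ref{mod:tree}
\[
\P[T-1.6V>\ell t]\le2\ell c^{-1}s^{3/2}e^{-0.88\,\omega t},\qquad t>0 .
\]
We may assume that $\ell\le s$, since otherwise the claimed bound on $T$ exceeds $s$. Then the right side is at most $1/s$ for $t=C_1\omega^{-1}\log s$, with $C_1$ absolute.

If $T-1.6V\le\ell t$ and $T>5\ell t$, then $V>T/2$ and so $\fdp>1/3$. This has probability at most $3q$. Hence
\[
\P\left[T>200\,C_1\ell^2\delta^{-2}\log s\right]\le3q+1/s .
\]
Finally, $\Phi(-x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}$ for $x\ge0$, and $\ell^2\le e^{2\ell}$. These give
\[
\ell^2\delta^{-2}\le2\pi\exp\{4\ell+(\mu\sqrt\ell+2)^2\}\le2\pi e^4\,e^{\ell(\mu+2)^2}. \qquad\square
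\]

\subsection*{Proof of item (ii)}

A signal has $p_v>\lambda_1$ with probability $\delta_1=\Phi(\Phi^{-1}(1-\lambda_1)-\mu)$. A given path of $n$ signals fails to be dense with probability at most $\kappa^n$, where $\kappa=2\delta_1^{1-\beta}$. Since $\lambda_1$ does not depend on $\mu$, we can choose $\mu_0$ so that for $\mu\ge\mu_0$,
\[
\kappa\le e^{-(1-2\beta)\mu^2/2}\qquad\text{and}\qquad\kappa/(1-\kappa)\le\varepsilon/2 .
\]
Condition on $\cS$, and let $x$ be a signal of depth $d$. For $n=1,\dots,d$, consider the path with $n$ nodes that ends at $x$. If for each $n$ its first $\min(n,\ell)$ nodes form a dense path, then $x$ is rejected. Therefore
\begin{equation}\label{eq:miss}
\P[x\notin\cR\mid\cS]\le\sum_{n=1}^d\kappa^{\min(n,\ell)}\le\frac\varepsilon2+d\,\kappa^{\ell}\,\ind\{d>\ell\}.
\end{equation}
This proves the claim for $L\ge D-1$.

For general $L$ we bound the mean depth of a signal. Let $Z_d$ be the number of signals of depth $d\le s$, and put $M=b(s+1)$. The rooted sets of size $s$ that contain a given node of depth $d$ are counted by \eqref{eq:count} with $j=(b-1)d+b$ and $n=s-d$. Hence
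\[
\E[Z_d]=\frac{(b-1)d+b}{b}\cdot\frac{M}{M-d}\prod_{i=0}^{d-1}\frac{b(s-i)}{M-i}\le2(d+1)\exp\left\{-\frac{d^2}{4(s+1)}\right\},
\]
where we used $b(s-i)/(M-i)\le1-(1+i/2)/(s+1)$. It follows that $\sum_dd\,\E[Z_d]\le C_2s^{3/2}$ with $C_2$ absolute. By \eqref{eq:miss}, $1-\pow\le\varepsilon/2+C_2\sqrt s\,\kappa^\ell$. Since $(1-\varepsilon/4)(1+\varepsilon)\ge1+\varepsilon/2$, the condition $\ell\mu^2\ge(1+\varepsilon)\log s$ gives $\sqrt s\,\kappa^\ell\le s^{-\varepsilon/4}$. This completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{th:path}}\label{app:C}

In a given copy, let $u_1,\dots,u_D$ be the signals and let $u_0$ be the dummy node. We write $\E_0$ for expectation when all the $p$-values of that copy are uniform. If $\fdr\le q$, Markov's inequality gives, for every integer $K\ge2$,
\begin{equation}\label{eq:big}
\P[|\cR|>Ks]\le\P[\fdp>1-1/K]\le\frac{qK}{K-1}.
\end{equation}
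The mean of $\{f(p_v)/b\}^{1/2}$ is $\rho/b$ for a true null, and the mean of $\{f(p_v)/b\}^{-1/2}$ is $\rho$ for a signal.

\subsection*{Proof of item (i)}

\paragraph{The case $\mathcal K>\log b$.} For large $D$, put $d_1=D-\lceil D^{2/3}\rceil$ and $d_2=d_1+\lceil D^{1/2}\rceil$. In each copy, take a node of depth $d_2$ with the largest score, and let $\hat u$ be its ancestor of depth $d_1$. For each leaf below $\hat u$, multiply $f(p_v)$ over the nodes $v$ of depth greater than $d_2$ on the path to that leaf. Let $E$ be the average of these products. Apply BH at level $q$ to the $k$ values $\min(1,1/E)$. In each selected copy, reject $\hat u$ and its ancestors.

To check validity, condition on the $p$-values of the signals and of all the nodes of depth at most $d_2$. The $k$ values of $E$ are then independent. If $\hat u$ is a true null, so are its descendants, and $E$ has mean at most 1 because $f$ is nonincreasing. Hence BH controls the FDR among the nodes $\hat u$. Each selected copy contributes $d_1$ rejections, all of them correct if $\hat u$ is a signal. So $\fdr\le q$.

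For the power, fix $0<\eta<\mathcal K-\log b$. By the strong law of large numbers, with probability tending to 1 the product of $f(p_v)/b$ over the last $j$ nodes of $u_1,\dots,u_{d_2}$ exceeds $e^{\eta j}$ for all $j$ with $d_2-d_1<j\le d_2$. For a given $j$, consider the paths to depth $d_2$ that differ from the true one in exactly their last $j$ nodes. The sum of their corresponding products has mean at most 1. Therefore
\[
\P[\hat u\ne u_{d_1}]\le o(1)+\sum_{j>d_2-d_1}e^{-\eta j}\to0 .
\]
When $\hat u=u_{d_1}$, we have
\[
\log E\ge\sum_{d=d_2+1}^{D}\log\{f(p_{u_d})/b\}-(d_2-d_1)\log b,
\]
which tends to infinity in probability. So the fraction of copies with $\hat u=u_{d_1}$ and $E\ge2/q$ tends to 1 in probability. BH selects all these copies once this fraction is at least $1/2$. Since $d_1/D\to1$, we get $\pow\to1$.

\paragraph{The case $\mathcal K<\log b$.} By Proposition~\ref{pr:lift}, we may assume that $\cR$ is rooted. Fix $\varepsilon\in(0,1)$ and $0<\eta<\log b-\mathcal K$, and put $t=\lceil\varepsilon D\rceil$. Consider one copy, and let $\cR'$ be the set of its rejected nodes. For a leaf $x$, let $A(x)$ be the event that for every $j\ge t$ the node of depth $j$ on the path to $x$ has score at most $e^{-\eta j}$. By the strong law, $\P[A(u_D)]\to1$.

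For $v$ of depth $t$, let $Y_v=\sum_x\Lambda(x)\ind_{A(x)}$, where $x$ runs over the leaves below or at $v$. Grouping pairs of leaves by the last node $u$ common to their paths, we find
\[
\sum_v\E_0[Y_v^2]\le\sum_{j\ge t}\ \sum_{u\text{ of depth }j}\E_0\left[\Lambda(u)^2\ind\{\Lambda(u)\le e^{-\eta j}\}\right]\le\sum_{j\ge t}e^{-\eta j}.
\]
By a change of measure and the Cauchy--Schwarz inequality,
\[
\P\left[u_t\in\cR',\,|\cR'|\le D^2,\,A(u_D)\right]=\E_0\Big[\ind\{|\cR'|\le D^2\}\sum_{v\in\cR'\text{ of depth }t}Y_v\Big]\le D\Big(\sum_{j\ge t}e^{-\eta j}\Big)^{1/2}\to0 .
\]
If $|\cR|\le Ks$, at most a fraction $K/D$ of the copies have $|\cR'|>D^2$. A copy with $u_t\notin\cR'$ contributes at most $\varepsilon D$ true discoveries. By \eqref{eq:big}, $\limsup\pow\le\varepsilon+qK/(K-1)$. Let $\varepsilon\to0$ and $K\to\infty$. \hfill$\square$

\subsection*{Proof of item (ii)}

Fix an integer $w\ge1$ and put $n=w+L$. We divide the testing in each copy into at most $\lfloor D/n\rfloor$ \emph{stages}. Stage 1 starts at once. When stage $j$ starts, we reveal the node $u_{(j-1)n}$ and all the $p$-values in the $n$ generations below it. The \emph{candidates} are the $b^w$ nodes $w$ generations below $u_{(j-1)n}$. A \emph{guess} is a rejection of a candidate during the stage. After each guess we reveal whether it is a signal. A correct guess ends the stage and starts the next one. After the last stage, we reveal everything in the copy.

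Any other $p$-value that the procedure can see belongs to a node already known to be a true null. This is because a node more than $L$ generations below a candidate is visible only after that candidate is rejected. Such $p$-values carry no information, and we add them to the history. It follows that the posterior distribution of the correct candidate in an open stage is its initial posterior $(\pi_x)$, restricted to the candidates not yet guessed. It also follows that each stage starts with fresh data.

For an open stage, let $\phi\le b^w$ be the smallest possible conditional mean number of further guesses needed to end it. The minimum is attained by guessing in order of decreasing posterior probability. Set $\phi=0$ when the stage ends. By optimality, any guess lowers $\phi$ by at most 1 in conditional mean. Let $g$ be the mean of $\phi$ at the start of a stage.

We bound $g$ as in \citet{Arikan}. With $\pi_{(1)}\ge\pi_{(2)}\ge\dots$, the Cauchy--Schwarz inequality gives
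\[
\Big(\sum_x\sqrt{\pi_x}\Big)^2\le(1+w\log b)\sum_ii\,\pi_{(i)} .
\]
All stages have the same law, so consider the first. Let $\bar\Lambda_x$ be the sum of the scores of the $b^L$ nodes of depth $n$ at or below the candidate $x$. Then $\pi_x$ is proportional to $\bar\Lambda_x$, and $\sum_x\bar\Lambda_x$ is the density of the revealed $p$-values. By concavity of the square root, $\E_0[\bar\Lambda_x^{1/2}]\ge b^{L/2}(\rho/b)^n$. Therefore, by Jensen's inequality,
\begin{equation}\label{eq:g}
(1+w\log b)\,g\ge\E_0\Big[\Big(\sum_x\bar\Lambda_x^{1/2}\Big)^2\Big]\ge b^{-L}\rho^{2n}.
\end{equation}

Let $J$ be the number of stages started so far in all the copies, and define
\[
M=(\text{number of guesses})+\sum_{\text{open stages}}\phi-gJ .
\]
Count the start of each of the $k$ first stages as one step, and each rejection as one step. Then $M$ is a submartingale that starts at 0, with increments bounded by $3b^w$. Stop it when the procedure stops or after $Ks$ rejections, whichever comes first. It then has at most $(K+1)s$ steps. By the Azuma--Hoeffding inequality, its final value is at least $-s$ with probability tending to 1.

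On that event, if $|\cR|\le Ks$, then $gJ\le(K+1)s+kb^w$. Moreover $T\le n(J+k)$ and $k/s=1/D\to0$. Together with \eqref{eq:big}, this yields
\[
\limsup\pow\le\frac{n(K+1)}{g}+\frac{qK}{K-1}.
\]
Since $\rho>1$, \eqref{eq:g} shows that $n/g\to0$ as $w\to\infty$. Let $w\to\infty$, and then $K\to\infty$. \hfill$\square$

\subsection*{Proof of items (iii) and (iv)}

Assume that $\rho<1$. Consider one copy, condition on its signals, and extend the tree and the path $u_1,u_2,\dots$ to infinite depth. Let $\mathcal B_i$ consist of the siblings of $u_i$ and their descendants. Let $C_i$ be the number of $v\in\mathcal B_i$ such that $\Lambda(v)\ge\Lambda(u_n)$ for some $n\ge i$.

In the ratio $\Lambda(v)/\Lambda(u_n)$, the factors of $u_1,\dots,u_{i-1}$ cancel and the remaining factors are independent. Let $v\in\mathcal B_i$ have depth $i+j-1$. Markov's inequality for the square root of the ratio gives
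\[
\P[\Lambda(v)\ge\Lambda(u_n)]\le(\rho/b)^j\rho^{n-i+1}.
\]
There are at most $b^j$ such nodes. Hence the mean number of nodes of depth $i+j-1$ counted by $C_i$ is at most $\rho^{j+1}/(1-\rho)$, and
\begin{equation}\label{eq:C}
\E[C_i]\le c_\rho:=\frac{\rho^2}{(1-\rho)^2}.
\end{equation}
Suppose that $u_n$ is testable, and that a testable true null has the largest score. That null lies in $\mathcal B_i$ for some $i\le n$, and is counted by $C_i$.

\paragraph{Item (iii).} In each copy, reject a testable node with the largest score until a leaf is rejected. By \eqref{eq:C}, $\E[V]\le c_\rho s$. If the rejected leaf lies in $\mathcal B_{D-j+1}$, at most $j$ signals of the copy are missed. This has probability at most $\rho^{j+1}/(1-\rho)$. Thus $1-\pow=O(1/D)$. Finally, $\fdp\le V/(V+s)+(s-T)/s$. By Jensen's inequality, $\limsup\fdr\le c_\rho/(1+c_\rho)$, as claimed.

\paragraph{Item (iv).} By taking $C(q)\ge4$, we may assume that $\rho\le1/2$. Since $f$ is nonincreasing, $\lambda_2\sqrt{f(\lambda_2)}\le\int\sqrt f$. A signal therefore has $p_v>\lambda_2$ with probability
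\[
\delta_2=\int_{\lambda_2}^1f\le\sqrt{f(\lambda_2)}\int_0^1\sqrt f\le\frac{\rho^2}{\theta}.
\]
By Markov's inequality, Procedure~\ref{proc:back} stops in Step 1 with probability at most $2\delta_2$.

In one copy, put $Y_i=C_i+\ind\{p_{u_i}>\lambda_2\}$ and $S_n=Y_1+\dots+Y_n$. The collections of $p$-values on $\{u_j\}\cup\mathcal B_j$ are i.i.d.\ in $j$, and $Y_i$ is a fixed function of those with $j\ge i$. So $(Y_i)$ is stationary. By \eqref{eq:max} and \eqref{eq:C}, outside an event of probability $(2+2/q)(c_\rho+\delta_2)$,
\begin{equation}\label{eq:good}
S_n\le\frac{n}{2+2/q}\qquad\text{for all }n\ge1 .
\end{equation}
Suppose that \eqref{eq:good} holds, and that Step 2(b) is reached while $u_n$ is testable. The node considered in this step and all the earlier non-regular rejections in the copy are counted by $S_n$. In particular, $S_n\ge1$. The number of regular rejections is at least
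\[
n-1-S_n\ge n-2S_n\ge\frac2q\,S_n .
\]
Hence the rejection is allowed. The procedure therefore cannot stop in this copy before it rejects $u_D$. We conclude that
\[
1-\pow\le2\delta_2+(2+2/q)(c_\rho+\delta_2)\le C(q)\rho^2. \qquad\square
\]

\end{document}
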